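# The Effective Sample Size of a Private Histogram under Every Metric Loss, for Hölder Densities Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curator publishes one $\alpha$-differentially private summary of $n$ records, and an analyst later estimates something the curator did not foresee. We determine, up to constant factors, how many raw records the best such summary can replace. Suppose the records are i.i.d. from an $s$-Hölder density on $[0,1]^d$ that is bounded away from zero, and $1/n\le\alpha\le1$. Then the answer is
$$m_n=\min\{n,\ (n\alpha)^{4s/(2s+d)}\},$$
and the Laplace-perturbed histogram attains it. For every submodel, parameter and metric, an accuracy that is uniformly attainable from $cm_n$ raw records is attainable from the histogram, up to a constant factor. No logarithm is lost, and the constants do not depend on the estimation problem. No private release is worth a larger order of records. For $s<d/2$, private synthetic data used in place of the sample are worth polynomially fewer. The estimators come from a minimax argument, and no bound on their running time is claimed.

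## 1 Introduction

A private data release is most useful when it supports analyses that were not specified in advance. Lei [1] showed that a histogram with Laplace noise does this for a class of M-estimators. If the contrast function has a bounded Lipschitz gradient and a positive definite population Hessian, plugging in the noisy counts gives the rate
$$n^{-1/2}+(\sqrt{\log n}/n)^{2/(d+2)}. \tag{1}$$
This leaves two questions. What can the best possible inference extract from a perturbed histogram? Could another release support more?

This paper answers both questions, in terms of effective sample size, for Hölder densities bounded away from zero. Say that a release is *worth $m$ records* if every estimation problem that can be solved from $m$ raw records can be solved from the release with at most a constant times the error. The parameter may be any function of the density, with values in any metric space.

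We prove that the perturbed histogram is worth order $m_n$ records (Theorem 3 and Corollary 4), and that no private release is worth a larger order (Theorem 5). For Lipschitz densities, every parameter that is uniformly estimable at the root-$n$ rate therefore attains the rate (1) without the logarithm. The exponent $2/(d+2)$ is the best that one release can offer to all such parameters.

The obvious approach is to generate a sample from the release and hand it to the non-private estimator. For $s<d/2$ this cannot work, because no private release can imitate more than order $(n\alpha)^{2s/d}$ records. The proof instead compares experiments through the joint law of two draws from the posterior. It gives a result unrelated to privacy: on polynomially small neighborhoods of a distribution, sampling and Gaussian white noise are interchangeable up to constants under every metric loss (Theorem 6).

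### 1.1 Related work

The perturbed histogram is due to Dwork, McSherry, Nissim and Smith [2], who also proved a lower bound for non-interactive release. Its accuracy as a density estimator is studied in [3, 4]. General methods for privatizing an estimator [5, 6] need the estimator when the data are accessed.

Releases made in advance are usually analyzed for a fixed class of linear queries. Optimal or nearly optimal rates are known for Lipschitz queries [7, 8] and smooth queries [9]. Noisy counts can also be post-processed to estimate symmetric properties [10] or to remove bias from nonlinear functions [11, 12]. Limits on private sampling appear in [13]. These results do not compare a release with a raw sample over all parameters and metrics.

The classical tool for such comparisons is Le Cam's distance. On $[0,1]$, density estimation is asymptotically equivalent to white noise above smoothness $1/2$, and equivalence fails at $1/2$ [14, 15, 16]. Theorem 6 gives a weaker conclusion, restricted to metric losses and allowing constant factors, but it needs no smoothness.

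The proofs borrow several ideas:

- Lindeberg replacement for posterior quantities [17].
- The "less noisy" order and its tensorization [18, 19].
- Kernels that convert one noise law into another [20].
- A trade between the radius and the mass of a ball, modeled on Indyk's nearest-neighbor construction [21].
- For the lower bounds, a privacy lemma of Karwa and Vadhan [22] and Enflo's inequality [23].

## 2 Preliminaries

### 2.1 Differential privacy and the perturbed histogram

**Definition 1.** A randomized release $Y$ is $(\alpha,\delta)$-differentially private if $P(Y\in E\mid D)\le e^\alpha P(Y\in E\mid D')+\delta$ for all events $E$ and all data sets $D,D'$ that differ in one record. It is $\alpha$-differentially private if $\delta=0$.

Throughout, $0<\alpha\le1$. Divide $[0,1]^d$ into $K=k^d$ cubic cells $I_{\mathbf r}$, $\mathbf r\in\{1,\dots,k\}^d$, of side $h=1/k$. Let $n_{\mathbf r}$ be the number of records in $I_{\mathbf r}$. The perturbed histogram is
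$$\hat n_{\mathbf r}=n_{\mathbf r}+z_{\mathbf r},$$
where the $z_{\mathbf r}$ are independent with density $\frac\alpha4e^{-\alpha|z|/2}$. Negative counts are kept.

**Lemma 2** ([2]). *The perturbed histogram is $\alpha$-differentially private.*

Privacy holds for all data sets. The assumptions below concern utility only.

### 2.2 Estimation problems

Fix $s>0$ and $M>1>\eta>0$, and put $\ell=\lceil s\rceil$. Let $\|f\|_{C^s}$ be the largest supremum norm of the derivatives of order less than $\ell$, plus the largest $(s-\ell+1)$-Hölder constant of those of order $\ell-1$. The records are i.i.d. from a density in
$$\mathcal H=\Big\{p:\ \int p=1,\ p\ge\eta,\ \|p\|_{C^s}\le M\Big\}.$$

An *estimation problem* consists of a model $\mathcal P\subseteq\mathcal H$, a metric space $(\Theta,\rho)$ and a map $\theta:\mathcal P\to\Theta$. All three may depend on $n$. A possibly randomized estimator $T$ is *$(R,\varepsilon)$-accurate* if
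$$P_p\{\rho(T,\theta(p))>R\}\le\varepsilon\quad\text{for all }p\in\mathcal P.$$
We require only that the distance from $T$ to each point of $\Theta$ be measurable. M-estimation is the case in which $\theta(p)$ minimizes an expected contrast. Testing and model selection correspond to $R=0$.

## 3 Main results

Define $N$ by
$$\frac1N=\frac1n+h^{2s}+\frac1{n^2\alpha^2h^d}. \tag{2}$$
The three terms account for sampling, binning and added noise.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $c=c(d,s,M,\eta,\varepsilon)>0$ with the following property. Suppose an estimation problem has an $(R,1/4)$-accurate estimator based on $m$ raw records, where $1\le m\le cN$. Then it has a $(C_*R,\varepsilon)$-accurate estimator based on the perturbed histogram, where*
$$C_*=32\lceil 20+10d/s\rceil+50.$$

The original estimator need not be smooth, stable or asymptotically normal. Neither the dimension nor the entropy of $\Theta$ appears. All proofs are in the Appendix.

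### 3.1 Choice of bandwidth

Assume $n\alpha\ge1$ and take $k=\lceil m_n^{1/(2s)}\rceil$. Since $m_n^{1+d/(2s)}\le(n\alpha)^2$, each term of (2) is $O(1/m_n)$, and $N\asymp m_n$. Applying Theorem 3 with $m=\lfloor cN\rfloor$ gives the following.

**Corollary 4.** *Suppose an estimation problem has an $(Am^{-\gamma},1/4)$-accurate estimator based on $m$ raw records for every $m$, where $\gamma>0$. Once $m_n$ exceeds a constant, the histogram with this bandwidth admits a $(CAm_n^{-\gamma},\varepsilon)$-accurate estimator. The constants depend only on $d,s,M,\eta,\varepsilon,\gamma$.*

For $\gamma=1/2$ the rate is
$$n^{-1/2}+(n\alpha)^{-2s/(2s+d)}.$$
The same release serves non-differentiable contrasts, cube-root estimators, curves in supremum norm and sets in Hausdorff distance, whenever the non-private rate is uniform over $\mathcal P$. If $s\ge d/2$ and $\alpha$ is fixed, then $m_n\asymp n$ and all these rates are preserved.

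The assumptions differ from those behind (1). Lei places the regularity on the contrast and needs no smooth density. Here all the regularity is placed on the density.

### 3.2 Lower bounds

**Theorem 5.** *There is $c=c(d,s,M,\eta)>0$ such that the following holds whenever $n\alpha\ge1$, $\delta\le c/n$, and $Y$ is $(\alpha,\delta)$-differentially private.*

*(i) For some $f:[0,1]^d\to[-1,1]$, no estimator of $\int fp$ based on $Y$ is $(cm_n^{-1/2},1/4)$-accurate on $\mathcal H$.*

*(ii) If $Y$ is a probability measure on $[0,1]^d$, then for some such $f$ the estimator $\int f\,dY$ is not $(c(n\alpha)^{-s/d},1/4)$-accurate on $\mathcal H$.*

A sample mean of $m$ raw records is $(2m^{-1/2},1/4)$-accurate. Part (i) therefore shows that the order $m_n$ is optimal, even under approximate privacy and even for the contrast $(\theta-f(x))^2$.

Part (ii) shows that synthetic records analyzed as real ones are worth $O((n\alpha)^{2s/d})$ records. For example, with $s=1$, $d=6$ and fixed $\alpha$, the histogram is worth order $n^{1/2}$ records, while synthetic data are worth at most order $n^{1/3}$.

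### 3.3 Sampling and white noise

The main step toward Theorem 3 is a comparison of non-private experiments. Let $\mathcal Q$ be a subset of a finite pseudometric space $(\mathcal P_0,\rho)$. For an observation $W$ whose law is indexed by $p\in\mathcal Q$, put
$$e(W,R)=\inf_{\hat p}\max_{p\in\mathcal Q}P_p\{\rho(\hat p(W),p)>R\}.$$
The infimum is over randomized estimators with values in $\mathcal P_0$.

Let $\nu$ be a probability measure, and let $\xi_p$, $p\in\mathcal Q$, satisfy $|\xi_p|\le1$ and $\int\xi_p\,d\nu=0$. Define two kinds of observation:

- For $0<\beta\le1/2$, $S(\beta,t)$ is a $\mathrm{Poisson}(t/\beta^2)$ number of independent draws from $(1+\beta\xi_p)\nu$.
- $S(0,t)$ is the white noise observation $g\mapsto\sqrt t\int g\xi_p\,d\nu+\mathbb W(g)$, where $\mathbb W$ is the isonormal process on $L^2(\nu)$.

Thus $\beta$ is the strength of one draw and $t$ is the total information.

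**Theorem 6.** *Let $0<a\le1$ and $J=\lceil5/a\rceil$. Let $N$ be any number with $N^{-a}\le1/2$. If $0<t\le N$ and $\beta,\beta'\in[0,N^{-a}]$, then for every $R\ge0$,*
$$e\big(S(\beta',2t),(4J+6)R\big)\le6\sqrt{e\big(S(\beta,t),R\big)}+C_aN^{-a/8},$$
*where $C_a$ depends only on $a$.*

The proof has two stages. First we add a few stronger draws to each experiment, so that the laws of two posterior draws nearly agree. These extra draws carry a polynomially small fraction of the information. We then remove them by an entropy argument that enlarges the error radius a bounded number of times.

## 4 Further discussion

Theorem 3 holds for each problem chosen without reference to the realized release. It does not assert that all estimators succeed on one event. Optimality refers to the hardest problem, and a mechanism built for one problem can do better on that problem. The curator needs $s$ to choose the optimal bandwidth.

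Some restriction on the loss is necessary. In the proof of Theorem 5(ii), the loss $|\int f_\omega\,dY-\int f_\omega p_\omega|$ uses a test function that depends on the true density, and it is not a metric loss. Raw records achieve $m^{-1/2}$ under it. For $s<d/2$, every private release falls polynomially short of $m_n^{-1/2}$.

Two questions remain open. The first is which problems admit efficiently computable estimators with the accuracy of Theorem 3. The second is whether Theorem 6 holds with constant factors when $\beta$ is a fixed constant.

## Appendix

We use the minimax theorem for finite parameter and action sets: the infimum defining $e(W,R)$ is attained, and it equals the largest Bayes failure probability over priors on $\mathcal Q$. We also use that $e(W,R)\le e(W',R)+\Delta$ whenever $W'$ can be simulated from $W$ within total variation $\Delta$ under every $p$.

### A.1 Proof of Theorem 3

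The argument uses Theorem 6, which is proved in Section A.2, and three lemmas. In this section $C$ denotes constants depending only on $d,s,M,\eta$. Since $1\le m\le cN$, we may assume that $N$ is large by taking $c$ small.

The first lemma is where the triangle inequality enters. Given a prior $\pi$, let $\mu$ be the posterior given $W$, and define
$$Q^W_\pi(p,p')=E[\mu(p)\mu(p')].$$
This is the joint law of the true parameter and a draw from the posterior. Unlike the Bayes risk, it depends smoothly on the likelihood.

**Lemma 7.** *If $\|Q_\pi^W-Q_\pi^{W'}\|_1\le\Delta$ for every prior $\pi$, then $e(W',2R)\le2e(W,R)+\Delta$.*

*Proof.* Let $p\sim\pi$ and let $p'$ be a posterior draw given $W$. The pairs $(p,W)$ and $(p',W)$ have the same law. A minimax estimator based on $W$ is therefore within $R$ of both $p$ and $p'$, except with probability at most $2e(W,R)$. Hence
$$Q^{W'}_\pi\{\rho(p,p')>2R\}\le2e(W,R)+\Delta.$$
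The left side is the Bayes failure probability of the estimator that draws from the posterior given $W'$. Apply the minimax theorem. ∎

The second lemma recovers a function from a third of the cells. Say that $I_{\mathbf r}$ has *class* $0$, $1$ or $2$ according to the first coordinate of $\mathbf r$ modulo $3$.

For an integer $j\ge1$ with $H=3\ell jh\le1$, cover $[0,1]^d$ by $\lceil1/H\rceil^d$ cubic blocks of side $H$. Each block is a union of cells, and the last block along each axis is shifted inward if necessary. Every cell then lies in at most $2^d$ blocks, and we assign it to one of them. Split each block into $\ell^d$ equal sub-blocks. For a fixed class, let $E_i$ be the union of the cells of that class in sub-block $i$.

**Lemma 8.** *On each block there are polynomials $\psi_i$, bounded by $C$, with the following property. Define $\mathcal If=\sum_i\psi_i\,|E_i|^{-1}\int_{E_i}f$ on the cells assigned to that block. Then $\|\mathcal If-f\|_\infty\le C\|f\|_{C^s}H^s$.*

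*Proof.* Rescale so that the sub-blocks are unit cubes indexed by $i\in\{0,\dots,\ell-1\}^d$. Their sides are multiples of three cells, so $E_i=i+E_0$.

Consider polynomials of degree less than $\ell$ in each variable. On this space, the map $f\mapsto|E_0|^{-1}\int_{E_0}f(\cdot+x)\,dx$ is the identity plus a bounded map that lowers the degree. Its inverse is therefore bounded. Such a polynomial is also a bounded linear function of its values on the grid $\{0,\dots,\ell-1\}^d$.

Composing these maps gives bounded $\psi_i$ for which $\mathcal I$ reproduces these polynomials. Subtracting a Taylor polynomial of $f$ gives the bound. ∎

In the *Poisson model*, the counts $n_{\mathbf r}$ are independent Poisson variables with means $n\int_{I_{\mathbf r}}p$. Put
$$\sigma=\frac n{\sqrt{KN}},\qquad\kappa=N^{-s/(2s+d)}\log^2N.$$
Equation (2) implies
$$\sigma\ge\frac1\alpha\ge1,\qquad n\int_{I_{\mathbf r}}p\le M\sigma^2,\qquad K\ge N^{d/(2s)}. \tag{3}$$

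The third lemma replaces the noisy counts by Gaussian variables without losing a logarithm. Write $\hat n^{(1)}$ for the noisy counts of class $1$.

**Lemma 9.** *Work in the Poisson model with $N$ large. Let $p_0\in\mathcal H$, and let $\mathcal Q\subseteq\mathcal H$ be finite with $\|p-p_0\|_\infty\le\kappa$ for all $p\in\mathcal Q$. Put $x_{\mathbf r}(p)=\sqrt{KN}\int_{I_{\mathbf r}}(p-p_0)$. There is $c_0=c_0(d,s,M)\in(0,1]$ such that, if $G$ consists of independent $\mathcal N(c_0x_{\mathbf r}(p),1)$ variables for the cells of class $1$, then*
$$e(\hat n^{(1)},2R)\le2e(G,R)+C/N.$$

*Proof.* By (3),
$$|x_{\mathbf r}(p)|\le\bar x:=\kappa\sqrt{N/K}\le N^{\frac d{4s+2d}-\frac d{4s}}\log^2N.$$
The exponent is negative. We can thus fix an integer $D=D(d,s)$ such that
$$K\bar x^{D+1}=N\kappa^2\bar x^{D-1}\le1/N. \tag{4}$$

*Bounded estimators of powers.* Fix a cell and write $x=x_{\mathbf r}(p)$ and $\lambda_0=n\int_{I_{\mathbf r}}p_0$. The count has mean $\lambda_0+\sigma x$. For $\tau\in\{0,1/D,\dots,1\}$, define
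$$g_\tau(y)=\Big(1+\frac{4\tau^2}{\alpha^2\sigma^2}\Big)\exp\big\{\mathrm i\tau y/\sigma-\lambda_0(e^{\mathrm i\tau/\sigma}-1)\big\}.$$
By (3), $|g_\tau|\le5e^{M/2}$. The Poisson and Laplace characteristic functions give
$$Eg_\tau(\hat n_{\mathbf r})=e^{x\zeta_\tau},\qquad\zeta_\tau=\sigma(e^{\mathrm i\tau/\sigma}-1).$$
The $\zeta_\tau$ lie in the unit disc and are at least $1/(2D)$ apart, so their Vandermonde matrix has a bounded inverse. Taking real parts of linear combinations of the $g_\tau$, we obtain functions $f_1,\dots,f_D$ with
$$|f_j|\le C,\qquad\big|Ef_j(\hat n_{\mathbf r})-x^j/j!\big|\le C\bar x^{D+1}.$$

*A finite version of the Gaussian experiment.* Let $\varpi$ be a finitely supported law with the same first $D$ moments as $\mathcal N(0,1)$, such as a Gauss–Hermite quadrature rule. Let $\mathrm{He}_j$ be the Hermite polynomials, and set
$$L_D(x,v)=\sum_{j=0}^D\frac{x^j}{j!}\mathrm{He}_j(v),\qquad L_\infty(x,v)=e^{xv-x^2/2}.$$
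Given $\hat n_{\mathbf r}$, output $v$ with probability
$$\varpi(v)\Big\{1+\sum_{j=1}^Dc_0^jf_j(\hat n_{\mathbf r})\mathrm{He}_j(v)\Big\}.$$
These numbers sum to one by moment matching, and they are nonnegative if $c_0$ is small.

Let $V$ have independent coordinates with laws $\varpi(v)L_D(c_0x_{\mathbf r}(p),v)$. Here $L_D\ge1/2$ for large $N$. By (4), the construction simulates $V$ from $\hat n^{(1)}$ within total variation $C/N$.

*Replacement.* Fix a prior, and replace the coordinates of $V$ by those of $G$ one at a time. At cell $\mathbf r$, let $\mu$ be the posterior given the other coordinates. Put $y_p=x_{\mathbf r}(p)/\bar x\in[-1,1]$. For $L=L_D$ or $L=L_\infty$, define
$$F_L(x,v)=\frac{L(xy_p,v)\,L(xy_{p'},v)}{\sum_q\mu(q)L(xy_q,v)}.$$
By Bayes' formula, the value of $Q(p,p')$ before and after the replacement is
$$E\Big[\mu(p)\mu(p')\int F_L(c_0\bar x,v)\Big].$$
Before it, $L=L_D$ and the integral is against $\varpi$. After it, $L=L_\infty$ and the integral is against $\mathcal N(0,1)$.

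The two functions $F_L$ have the same Taylor coefficients in $x$ through order $D$. The coefficient of $x^j$ is a polynomial in $v$ of degree at most $j$. Indeed, $L$ has this property, and it is preserved by averages, products and reciprocals of series with constant term $1$. The two Taylor polynomials therefore have equal integrals.

For $0\le x\le\bar x$, the derivative $\partial_x^{D+1}F_{L_D}$ is bounded by $C$ on the support of $\varpi$. In the Gaussian case, $|\partial_x^jL_\infty|\le C(1+|v|)^jL_\infty$ for $j\le D+1$. The quotient rule then gives
$$|\partial_x^{D+1}F_{L_\infty}|\le C(1+|v|)^{D+1}e^{3|v|},$$
which is integrable under $\mathcal N(0,1)$.

Each replacement thus changes $Q$ by at most $C\bar x^{D+1}$ in $\ell_1$. By (4), $\|Q^V_\pi-Q_\pi^G\|_1\le C/N$, and Lemma 7 completes the proof. ∎

*Proof of Theorem 3.*

**Step 1: a finite model.** The class $\mathcal H$ is totally bounded in $L^1$. Choose a finite $\mathcal P_0\subseteq\mathcal P$ such that each $p\in\mathcal P$ is within total variation $\varepsilon/(4n)$ of some $p'\in\mathcal P_0$.

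Since $m\le n$, the given estimator is within $R$ of both $\theta(p)$ and $\theta(p')$ with positive probability. Hence $\rho(\theta(p),\theta(p'))\le2R$. It now suffices to find an estimator that is $((C_*-2)R,\varepsilon/2)$-accurate on $\mathcal P_0$. Write $\rho(p,p')$ for $\rho(\theta(p),\theta(p'))$.

Projecting the given estimator onto $\mathcal P_0$ makes it $(2R,1/4)$-accurate. Run it on $w$ independent samples, and output a point of $\mathcal P_0$ within $2R$ of more than half of the results, if one exists. By Hoeffding's inequality, this is $(4R,e^{-w/8})$-accurate.

Let $c_1\in(0,1)$ and take $c\le c_1/(2w)$. A sample of $\mathrm{Poisson}(c_1N)$ size contains $wm$ records except with probability at most $4/(c_1N)$. It therefore supports a $(4R,\varepsilon_1)$-accurate estimator, where
$$\varepsilon_1=e^{-w/8}+4/(c_1N).$$

**Step 2: independent counts.** We will use only the cells of classes $1$ and $2$. Their total probability $q$ is at most $1-\eta/5$. The number of records in them is $\mathrm{Binomial}(n,q)$ in the true model and $\mathrm{Poisson}(nq)$ in the Poisson model. Given this number, the two models agree. The ratio of the two mass functions at $i$ is
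$$\frac{P\{\mathrm{Poisson}(n(1-q))=n-i\}}{P\{\mathrm{Poisson}(n)=n\}}\le\frac C{\sqrt{1-q}},$$
by Stirling's formula. We may therefore work in the Poisson model and multiply the final failure probability by $C$.

**Step 3: a pilot estimate.** Apply Lemma 8 to class $2$ with $j=\lceil N^{-1/(2s+d)}/h\rceil$. Then $H\asymp N^{-1/(2s+d)}$, because $h\le N^{-1/(2s)}$. By (3),
$$E\exp\{\lambda(\hat n_{\mathbf r}-E\hat n_{\mathbf r})\}\le e^{C\sigma^2\lambda^2}\quad\text{for }|\lambda|\le1/(4\sigma).$$
Estimate the average of $p$ on $E_i$ by $(n|E_i|)^{-1}\sum_{I_{\mathbf r}\subseteq E_i}\hat n_{\mathbf r}$. By Chernoff's bound, its error exceeds $y(N|E_i|)^{-1/2}$ with probability at most $Ce^{-y/4}$.

There are at most $CN$ sets $E_i$, each of volume comparable to $H^d$. Take $y=8\log N$ and substitute the estimated averages into $\mathcal I$. With probability at least $1-C/N$, the result is within $CN^{-s/(2s+d)}\log N$ of $p$ in supremum norm.

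Let $p_0$ be the element of $\mathcal P_0$ nearest to this pilot. For large $N$, on the same event, the true density belongs to
$$\mathcal Q=\{p\in\mathcal P_0:\|p-p_0\|_\infty\le\eta\kappa\}.$$
The pilot is independent of $\hat n^{(1)}$. It remains to treat each such $\mathcal Q$ with $p_0$ fixed.

**Step 4: from records to white noise.** Put
$$d\nu=p_0\,dx,\qquad\xi_p=\frac{p-p_0}{\kappa p_0},\qquad t=c_1N\kappa^2.$$
The Poisson sample of Step 1 is exactly $S(\kappa,t)$. For large $N$ we have $\kappa\le N^{-a}$ with $a=s/(4s+2d)$. Let $J=\lceil20+10d/s\rceil$ and $R'=4(4J+6)R$. Theorem 6 gives
$$e(S(0,2t),R')\le6\sqrt{\varepsilon_1}+CN^{-a/8}. \tag{5}$$

**Step 5: from white noise to the histogram.** Apply Lemma 8 to class $1$ with $j=1$. Write $\mathcal If=\Lambda y$, where $y_{\mathbf r}=\sqrt K\int_{I_{\mathbf r}}f$. Each block has boundedly many cells, and each cell lies in boundedly many blocks. Hence $\Lambda:\ell_2\to L^2(dx)$ has norm at most $C$.

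Define $A:\ell_2\to L^2(\nu)$ by $Ay=\sqrt{2c_1}\,\Lambda y/(c_0p_0)$. For small $c_1$ we have $\|A\|\le1$. With $G$ as in Lemma 9 and an independent isonormal process $\mathbb W$, form
$$g\mapsto\langle g,AG\rangle_{L^2(\nu)}+\mathbb W\big((I-AA^*)^{1/2}g\big).$$
This is white noise with drift $\sqrt{2c_1N}\,\mathcal I(p-p_0)/p_0$. The drift of $S(0,2t)$ is $\sqrt{2c_1N}\,(p-p_0)/p_0$. The two drifts differ in $L^2(\nu)$ by at most $C\sqrt{c_1N}\,h^s\le C\sqrt{c_1}$, and this also bounds the total variation distance.

Combining this with (5) and Lemma 9,
$$e(\hat n^{(1)},2R')\le12\sqrt{\varepsilon_1}+C\sqrt{c_1}+CN^{-a/8}.$$
By Steps 2 and 3, the overall failure probability on $\mathcal P_0$ is at most $C(\sqrt{\varepsilon_1}+\sqrt{c_1}+N^{-a/8})$. To make it at most $\varepsilon/2$, choose $w$ large, then $c_1$ small, and then $c$ small. Finally, $2R'=(32J+48)R=(C_*-2)R$. ∎

### A.2 Proof of Theorem 6

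Different observations are always taken to be independent given $p$. For $\beta>0$, an observation $S(\beta,t+t')$ can be split into independent copies of $S(\beta,t)$ and $S(\beta,t')$. We also use the identity
$$\frac d{d\lambda}Ef(Z)=E[f(Z+1)-f(Z)],\qquad Z\sim\mathrm{Poisson}(\lambda), \tag{6}$$
valid for bounded $f$. It says that a derivative in $t$ equals $\beta^{-2}$ times the effect of one more draw.

We first show that, up to a factor of three in $t$, mutual information does not depend on $\beta$. This is the tensorization argument for less noisy channels.

**Lemma 10.** *Let $\beta,\beta'\in(0,1/2]$. Let $(p,U,W)$ have any joint law with $U$ finite-valued, and let the observations below be independent of $(U,W)$ given $p$. Then*
$$I(U;S(\beta,t)\mid W)\le I(U;S(\beta',3t)\mid W).$$

*Proof.* Let $F(t_1,t_2)=I(U;S(\beta',t_1),S(\beta,t_2)\mid W)$. Let $\bar\xi$ be the conditional mean of $\xi_p$ given $W$ and both observations. Let $\bar\xi_U$ be its conditional mean given these and $U$. By (6) and the chain rule,
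$$\partial_2F=\beta^{-2}E\,\mathrm{KL}\big((1+\beta\bar\xi_U)\nu\,\big\|\,(1+\beta\bar\xi)\nu\big).$$
The same formula with $\beta'$ gives $\partial_1F$.

For $x,y\in[1/2,3/2]$, the quantity $x\log(x/y)-x+y$ lies between $(x-y)^2/3$ and $(x-y)^2$. Both derivatives therefore lie between $1/3$ and $1$ times $E\int(\bar\xi_U-\bar\xi)^2d\nu$. Hence $\partial_2F\le3\partial_1F$, and $F(3\tau t,(1-\tau)t)$ is nondecreasing in $\tau\in[0,1]$. ∎

The next lemma transfers accuracy when the new experiment has a large surplus of information.

**Lemma 11.** *Let $\beta,\beta'\in(0,1/2]$. Let $u\ge4$ and $J\ge1$ be integers with $(u/2)^J\ge t$. If $e(S(\beta,t),R)\le\gamma\le1/4$, then*
$$e\big(S(\beta',3u(J+1)t),(2J+3)R\big)\le2\gamma+\sqrt{2/u}.$$

*Proof.* Fix a prior. Let $T$ be a minimax estimator applied to a fresh copy of $S(\beta,t)$. It is used only in the analysis. Split the available observation into $J+1$ groups, each consisting of $u$ copies of $S(\beta',3t)$. Write $B(p,R)$ for a closed ball in $\mathcal P_0$, and put $R_j=(2j+1)R$.

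We construct observations $W_j$ from the first $j$ groups, and distributions $q_j$ on $\mathcal P_0$ that depend only on $W_j$, such that
$$\Phi_j:=E\log\frac1{q_j(B(p,R_j))}\le2t(2/u)^j+2. \tag{7}$$

Let $W_0$ be trivial, and let $q_0$ be the law of $T$ when the draws come from $\nu$. The divergence of $S(\beta,t)$ under $p$ from its law under $\nu$ is at most $t$. Data processing applied to the event $\{T\in B(p,R)\}$ gives
$$\tfrac34\log\frac1{q_0(B(p,R))}\le t+\log2.$$
This proves (7) for $j=0$.

Given stage $j$, draw an auxiliary variable $U$ from $q_j$ conditioned on $B(p,R_j)$. The expected divergence of this conditional law from $q_j$ is $\Phi_j$, so $I(U;p\mid W_j)\le\Phi_j$. Let $Y_1,\dots,Y_u$ be the next group. By the chain rule and data processing,
$$\sum_{i=1}^uI(U;Y_i\mid W_j,Y_1,\dots,Y_{i-1})\le\Phi_j.$$
Choose an index $i$ whose term is at most $\Phi_j/u$. Set $W_{j+1}=(W_j,Y_1,\dots,Y_{i-1})$, and let $q_{j+1}$ be the conditional law of $U$ given $W_{j+1}$. By Lemma 10,
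$$I(U;T\mid W_{j+1})\le\Phi_j/u. \tag{8}$$

Thus $U$ and $T$ share little information, although they are usually close. This forces $q_{j+1}$ to put mass near $p$. To quantify it, let
$$g=\mathbf 1\{\rho(U,T)\le R_j+R\}\log\frac1{q_{j+1}(B(T,R_j+R))}\ \ge0.$$
If $U$ and $T$ were independent given $W_{j+1}$, we would have $Ee^g\le2$. The Donsker–Varadhan inequality and (8) therefore give $Eg\le\Phi_j/u+\log2$.

On the event $\{\rho(T,p)\le R\}$, the indicator equals one and $B(T,R_j+R)\subseteq B(p,R_{j+1})$. This event has probability at least $3/4$ given $(p,W_{j+1})$. Hence $Eg\ge\frac34\Phi_{j+1}$, and
$$\Phi_{j+1}\le2\Phi_j/u+1.$$
Since $u\ge4$, this proves (7) by induction.

In particular $\Phi_J\le4$. Perform the construction once more, with $j=J$, and output an independent draw $U'$ from $q_{J+1}$. By (8) and Pinsker's inequality, the laws of $(U',T)$ and $(U,T)$ are within total variation $\sqrt{2/u}$. Thus $\rho(U',T)\le R_J+R$ except with probability at most $\gamma+\sqrt{2/u}$. It follows that
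$$P\{\rho(U',p)>R_J+2R\}\le2\gamma+\sqrt{2/u}.$$
The prior was arbitrary, so the minimax theorem finishes the proof. ∎

*Proof of Theorem 6.* Here constants depend only on $a$. By enlarging $C_a$, we may assume that $N$ is large. Put $b=N^{-a/2}$, and suppose first that $\beta,\beta'\in(0,b^2]$.

**Step 1: the effect of one draw.** Fix a prior, let $\mu$ be the current posterior, and put $\bar\xi=\sum_p\mu(p)\xi_p$. One more draw of strength $x\in(0,1/2]$ multiplies $\mu(p)\mu(p')$, in conditional expectation, by
$$\int\frac{(1+x\xi_p)(1+x\xi_{p'})}{1+x\bar\xi}\,d\nu=1+x^2\int\frac{(\xi_p-\bar\xi)(\xi_{p'}-\bar\xi)}{1+x\bar\xi}\,d\nu.$$
Consequently, if the observation has a component $S(x,v)$, identity (6) gives
$$\frac{\partial Q(p,p')}{\partial v}=E\Big[\mu(p)\mu(p')\int\frac{(\xi_p-\bar\xi)(\xi_{p'}-\bar\xi)}{1+x\bar\xi}\,d\nu\Big]. \tag{9}$$
The derivatives for different components of one observation differ only in the factor $1/(1+x\bar\xi)$.

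**Step 2: matching two experiments.** Take the nodes $\beta_0=\beta'$ and $\beta_j=jb$ for $1\le j\le J$. They lie in $(0,1/2]$ for large $N$. Their Lagrange weights at $\beta$ are
$$w_j=\prod_{i\ne j}\frac{\beta-\beta_i}{\beta_j-\beta_i}.$$
For $j\ge1$, the factor with $i=0$ is at most $2b$ in absolute value, and each other factor is at most $J$. Hence $|w_j|\le Cb$. The weights sum to one, so $w_0\in[1/2,3/2]$. The interpolation remainder formula gives, uniformly in $|z|\le1$,
$$\Big|\sum_{j=0}^J\frac{w_j}{1+\beta_jz}-\frac1{1+\beta z}\Big|\le Cb^J\le CN^{-2}. \tag{10}$$

Let $w_j^+$ and $w_j^-$ be the positive and negative parts of $w_j$. For $\tau\in[0,1]$, let $W_\tau$ consist of the independent observations
$$S(\beta,(1-\tau)t)\quad\text{and}\quad S\big(\beta_j,\ t\{(1-\tau)w_j^-+\tau w_j^+\}\big),\quad0\le j\le J.$$
By (9) and (10),
$$\Big\|\frac d{d\tau}Q_\pi^{W_\tau}\Big\|_1\le CtN^{-2}\le C/N.$$
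The observation $W_0$ contains $S(\beta,t)$. Lemma 7 therefore yields
$$e(W_1,2R)\le e_1:=2e(S(\beta,t),R)+C/N.$$

A draw of strength $\beta_J$ becomes a draw of strength $\beta_j$ if it is replaced by a draw from $\nu$ with probability $1-j/J$. Hence $W_1$ can be simulated from the independent pair
$$A=S(\beta',3t/2),\qquad A'=S(\beta_J,t'),\qquad t'=Cbt.$$
So there is an estimator $T(A,A')$ with error at most $2R$, except with probability at most $e_1$.

**Step 3: removing the stronger draws.** Suppose $\sqrt{e_1}\le1/4$. For each value of $A$, let $\mathcal Q(A)$ be the set of $p$ for which $T(A,\cdot)$ fails with probability at most $\sqrt{e_1}$ when $A'$ is generated under $p$. This set is computed from $A$ alone. By Markov's inequality, it contains the true $p$ except with probability at most $\sqrt{e_1}$.

Apply Lemma 11 to the model $\mathcal Q(A)$, the experiment $A'$ and the radius $2R$, with $u=\lceil N^{a/4}\rceil$. For large $N$,
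$$(u/2)^J\ge2^{-J}N^{5/4}\ge t',\qquad3u(J+1)t'\le CN^{-a/4}t\le t/2.$$
An independent copy of $S(\beta',t/2)$ therefore suffices. Together with $A$, it makes up $S(\beta',2t)$. We conclude that
$$e\big(S(\beta',2t),(4J+6)R\big)\le4\sqrt{e_1}+\sqrt{2/u}.$$
This is trivially true when $\sqrt{e_1}>1/4$, and it implies the stated bound.

**Step 4: white noise.** Let $L_p$ be the likelihood ratio of $S(\beta,t)$ under $p$ relative to draws from $\nu$. Under that reference law, the central limit theorem shows that $(\log L_p)_{p\in\mathcal Q}$ converges in distribution, as $\beta\downarrow0$, to
$$\Big(\sqrt t\,\mathbb W(\xi_p)-\tfrac t2\textstyle\int\xi_p^2\,d\nu\Big)_{p\in\mathcal Q}.$$
These are the log-likelihood ratios of $S(0,t)$.

The Bayes success probability is $E\max_{q\in\mathcal P_0}\sum_{p\in\mathcal Q\cap B(q,R)}\pi(p)L_p$. It converges because $EL_p^2\le e^t$. It is also $1$-Lipschitz in $\pi$ for the $\ell_1$ norm, so the convergence is uniform over priors. Thus $e(S(\beta,t),R)\to e(S(0,t),R)$. Our constants do not depend on $\beta$ or $\beta'$, so the cases $\beta=0$ and $\beta'=0$ follow by taking limits. ∎

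### A.3 Proof of Theorem 5

Fix a smooth nonzero function $\psi$ supported inside the unit cube, with $\int\psi=0$ and $|\psi|\le1$. For an integer $k$ chosen below, let $\psi_{\mathbf r}$ be its copy on the cell $I_{\mathbf r}$, and put $K=k^d$. For $\omega\in\{\pm1\}^K$, define
$$f_\omega=\sum_{\mathbf r}\omega_{\mathbf r}\psi_{\mathbf r},\qquad p_\omega=1+bf_\omega,\qquad b=c_2k^{-s}.$$
For small $c_2$, all $p_\omega$ belong to $\mathcal H$. Moreover $\int f_\omega p_{\pm\omega}=\pm b\|\psi\|_2^2$.

Let $q_\omega$ be the density of $Y$ under $p_\omega$ with respect to a common dominating measure. Let $\omega^{\mathbf r}$ be $\omega$ with coordinate $\mathbf r$ flipped. The densities $p_\omega$ and $p_{\omega^{\mathbf r}}$ are within total variation $v=b/K$.

Fix an event and all records but one, and let $\phi(x)$ be the probability of the event as a function of the remaining record. Privacy gives $\sup\phi-\inf\phi\le2\alpha\inf\phi+\delta$. Hence
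$$\int\phi\,p_\omega\le(1+2\alpha v)\int\phi\,p_{\omega^{\mathbf r}}+v\delta.$$
Applying this to each record in turn shows that $q_\omega$ and $q_{\omega^{\mathbf r}}$ satisfy the inequalities of Definition 1 with parameters
$$\alpha'=2n\alpha v,\qquad\delta'=e^{\alpha'}nv\delta.$$
Consequently
$$|q_\omega-q_{\omega^{\mathbf r}}|\le(e^{\alpha'}-1)q_\omega+g,\qquad0\le g\le q_\omega+q_{\omega^{\mathbf r}},\qquad\int g\le2\delta', \tag{11}$$
where $g=(q_\omega-e^{\alpha'}q_{\omega^{\mathbf r}})_++(q_{\omega^{\mathbf r}}-e^{\alpha'}q_\omega)_+$.

*Proof of (i).* Take $k=\lceil(n\alpha)^{2/(2s+d)}\rceil$. For small $c_2$ and $\delta\le1/n$, we have $\sqrt K\alpha'\le2c_2$ and $K\delta'\le3c_2$. Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$, inequality (11) gives
$$\|\sqrt{q_\omega}-\sqrt{q_{\omega^{\mathbf r}}}\|_2^2\le2(e^{\alpha'}-1)^2+4\delta'\le Cc_2/K.$$

For a Hilbert-valued function $F$ of a uniform $\omega$, Enflo's inequality states that
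$$E\|F(\omega)-F(-\omega)\|^2\le\sum_{\mathbf r}E\|F(\omega)-F(\omega^{\mathbf r})\|^2.$$
In terms of Walsh coefficients, the two sides are $4\sum_{|A|\text{ odd}}\|\hat F(A)\|^2$ and $4\sum_A|A|\,\|\hat F(A)\|^2$.

Apply it to $F(\omega)=\sqrt{q_\omega}$. If $c_2$ is small, then for some $\omega$ the laws $q_\omega$ and $q_{-\omega}$ are within total variation $1/3$. Under one of $p_{\pm\omega}$, every estimator of $\int f_\omega p$ then errs by at least
$$b\|\psi\|_2^2\asymp(n\alpha)^{-2s/(2s+d)}$$
with probability at least $1/3$. When $m_n=n$, apply the same two-point argument to the raw sample with the densities $1\pm c_2n^{-1/2}\psi$. ∎

*Proof of (ii).* Take $k=\lceil(An\alpha)^{1/d}\rceil$ for a large constant $A$, and let $\omega$ be uniform. Put $y_{\mathbf r}=\int\psi_{\mathbf r}\,dY$, so that $\sum|y_{\mathbf r}|\le1$.

Order the cells, and let $\mu_{\mathbf r}$ be the conditional mean of $\omega_{\mathbf r}$ given $Y$ and the earlier signs. Conditioning further on all other signs, Jensen's inequality and (11) give
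$$\sum_{\mathbf r}E|y_{\mathbf r}\mu_{\mathbf r}|\le\frac12\sum_{\mathbf r}E_\omega\int|y_{\mathbf r}|\,|q_\omega-q_{\omega^{\mathbf r}}|\le e^{\alpha'}-1+K\delta'\le b\Big(\frac4A+3n\delta\Big).$$

Given $Y$, couple the signs successively with independent fair signs $\omega'_{\mathbf r}$, so that the conditional probability of disagreement at cell $\mathbf r$ is $|\mu_{\mathbf r}|/2$. The last display then bounds $E|\sum y_{\mathbf r}(\omega_{\mathbf r}-\omega'_{\mathbf r})|$. The sum $\sum y_{\mathbf r}\omega'_{\mathbf r}$ is symmetric about zero. With $x=b\|\psi\|_2^2/2$, Markov's inequality gives
$$P\Big\{\int f_\omega\,dY>x\Big\}\le\frac12+\frac{b(4/A+3n\delta)}x\le\frac23,$$
provided $A$ is large and $n\delta$ is small.

The true value is $\int f_\omega p_\omega=2x$. For some $\omega$, the error is therefore at least $x\asymp(n\alpha)^{-s/d}$ with probability at least $1/3$. ∎
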